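# Passivity-Based Disturbance Rejection with an Unknown Storage Matrix: A Sharp Gain Threshold and a Gain–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the storage matrix of a port-Hamiltonian (PH) disturbance generator is known, a passive estimator bounds the closed-loop energy without using the plant's interconnection and damping matrices. This paper determines the cost of keeping that independence when the storage matrix is unknown. Let the nondecreasing function $k(t)$ bound the short-time gain of a deterministic controller on bounded measurements.

If $\int^\infty dt/(t\,k(t))<\infty$, an explicit infinite-dimensional controller keeps the total energy below its initial value plus any prescribed $\varepsilon>0$, for dissipative generators of any order with state-dependent coupling. The plant state is measured, the other model data are known, and the storage matrix and initial generator state lie in a known compact set. Convergence follows for time-invariant plants under a strict damping condition. If the integral diverges, every such controller with locally Lipschitz output is driven unbounded by a globally asymptotically stable three-state plant, already for one oscillator of unknown frequency with any constant, matched, non-passive coupling.

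For an uncoupled sinusoid, a passive controller that measures only the passive output and retains $B(t)$ bits must also satisfy $\int^\infty dt/(B(t)k(t))<\infty$. Gain of order $t^p$, $p>0$, and memory $O(t^q)$, $q\ge0$, suffice exactly when $p+q>1$.

## I. Introduction

Many disturbances are produced by a physical subsystem that stores energy and exchanges it with the plant. The way this subsystem is attached is often known from the design. Its masses and stiffnesses, which fix its frequencies, often are not.

The PH description suits this situation because its guarantees rest on a power balance. A controller that supplies only a bounded amount of net energy can be connected to a plant whose friction and internal couplings have never been identified. For known frequencies, resonant internal models have this property. They have been used for passive linear systems [1], [2] and for nonlinear networks [3].

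Unknown frequencies are usually handled by adaptive internal models; see [4] and, recently, [5]. These designs are developed for structured classes of plants. Limits on the robustness of finite-dimensional regulators are given in [6], which does not address passivity or gain.

The closest line of work treats PH plants directly [7]–[10]. Harandi et al. [9] couple the plant to a PH generator. For a known storage matrix, their Lemma 1 gives an estimator that does not involve the plant's interconnection and damping. For an unknown storage matrix, their two designs use the exact plant drift and impose rank or structural conditions. The later design [10] for uncoupled multisinusoidal disturbances also uses the exact drift. This leaves open whether the plant-independent energy guarantee survives when the storage matrix is unknown, and at what cost.

In this paper we answer that question. The contributions are as follows.

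- If $\int^\infty dt/(tk)<\infty$, a bank of generator copies, weighted by energy, gives the guarantee with gain of order $k$. The unknown generator data lie in a known compact set. No rank, matching or observability condition is needed (Theorem 1).
- The integral condition is necessary, even with full state measurement and one unknown frequency (Theorem 2). Moreover, no locally Lipschitz, forward-complete, autonomous finite-dimensional controller keeps both its own state and the plant state bounded for all time-varying passive plants (Corollary 1).
- For passive output feedback against an uncoupled sinusoid, the product of gain and memory must grow faster than $t$, in an integral sense. The exponents are sharp (Theorem 3). On the scale of power-law gains, an adaptive law with finitely many states and polynomial range and precision is therefore no better than pure damping.

The controller uses continuous-time exponential weights [11], [12], and resembles multiple-model adaptive control [13]. The link between passivity and bounded regret is known [14], [15]. The proof of Theorem 2 adapts the idea of mistake trees [16]. Memory lower bounds for learning from experts appear in [17], [18]. There the adversary chooses the experts' performance, whereas here the experts are fixed sinusoids.

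**Notation.** We write $|v|_A^2=v^\top Av$, and $e_1$ is the first coordinate vector. The imaginary unit is $\mathrm i$, and $|\Lambda|$ is the length of an interval $\Lambda$. Throughout, $k$ and $B$ are nondecreasing functions from $[0,\infty)$ to $[1,\infty)$.

## II. Main Results

We first define the gain of a controller. We then find the gain that is sufficient, show that it is necessary, and finally restrict the controller's memory.

### A. Problem formulation

Consider the model of [9],

$$
\begin{aligned}
\dot x&=F_1\nabla H_1(x)+J(x)L\omega+G(x)(u-d),\\
\dot\omega&=-J(x)^\top\nabla H_1(x)+F_2(x)L\omega,\qquad d=G_\omega^\top L\omega .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $\omega\in\mathbb R^{n'}$, $u\in\mathbb R^m$ and $L=L^\top\succ0$. Also $F_i=J_i-R_i$, with $J_i$ skew-symmetric and $R_i=R_i^\top\succeq0$. The passive output is $y=G^\top\nabla H_1$. The total energy $H=H_1(x)+\frac12|\omega|_L^2$ satisfies

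$$
\dot H\le-|\nabla H_1|_{R_1}^2+y^\top(u-d).\tag{2}
$$

**Assumption 1.**

a) $H_1\ge0$ is radially unbounded, and $\nabla H_1,G,J,F_2$ are locally Lipschitz. These and the constant matrix $G_\omega$ are known, and $x$ is measured.

b) $F_1$ is unknown. It may depend on $(t,x)$. It is continuous, and locally Lipschitz in $x$, locally uniformly in $t$.

c) The unknown pair $\theta^*=(L,\omega(0))$ lies in a known compact convex set $\Theta$ with nonempty interior, on which $L\succ0$. $\square$

Every compact set of pairs with $L\succ0$ is contained in such a set $\Theta$.

**Definition 1.** A *controller* is a deterministic causal map from continuous measurements $x(\cdot)$ to inputs $u(\cdot)$ that are bounded and continuous on each interval $[j,j+1)$, $j=0,1,\dots$. It has *gain of order $k$* if for every $R$ there is $C_R$ such that

$$
\sup_{[j,j+1)}|u-u'|\le C_R\,k(j+1)\sup_{[j,j+1]}|x-x'|\tag{3}
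$$

for every $j$ and all measurements $x,x'$ that agree on $[0,j]$ and are bounded by $R$ on $[0,j+1]$. We take $C_R\ge1$ nondecreasing in $R$. $\square$

Thus $k$ bounds the amplification of a measurement error over one unit of time. The damping law $u=-k(\lfloor t\rfloor)y$ has gain of order $k$.

When $L$ is known, the estimator of [9, Lemma 1] is

$$
u=G_\omega^\top L\hat\omega,\qquad \dot{\hat\omega}=F_2L\hat\omega-J^\top\nabla H_1-G_\omega y .
$$

It makes $H+\frac12|\hat\omega-\omega|_L^2$ nonincreasing for every $F_1$. For constant $F_2$, its gain is of order $1$. When $L$ is unknown, the decisive condition will be

$$
\int_1^\infty\frac{dt}{t\,k(t)}<\infty .\tag{4}
$$

It holds if $k(t)\sim\log t\,(\log\log t)^2$. It fails if $k(t)\sim\log t\,\log\log t$.

### B. Unknown storage matrix: sufficient gain

Given candidate disturbances $d_\theta(t)$ and a probability measure $\pi$ on a compact set of parameters $\theta$, define

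$$
\dot z_\theta=-\eta(t)\,y^\top d_\theta,\quad z_\theta(0)=0,\qquad
\hat d=\frac{\int d_\theta e^{z_\theta}d\pi}{\int e^{z_\theta}d\pi},\qquad u=\hat d-\mu y .\tag{5}
$$

The derivative of $\hat d$ with respect to $z$ is a covariance. Hence two such averages satisfy

$$
|\hat d-\hat d'|\le\sup_\theta|d_\theta-d'_\theta|+2\sup_\theta|d_\theta|\,\sup_\theta|z_\theta-z'_\theta| .\tag{6}
$$

**Lemma 1.** Let $y$, $d$ and $(\theta,t)\mapsto d_\theta(t)$ be continuous. Let $\mu>0$, and let $\eta>0$ be nondecreasing and locally Lipschitz. Suppose that a $C^1$ function $S$ satisfies, on $[0,T]$,

$$
\int\exp\Big(-\frac1{2\mu}\int_0^t\eta\,|d_\theta-d|^2ds\Big)d\pi\ge e^{-S(t)} .\tag{7}
$$

Then (5) gives

$$
\int_0^T\Big(y^\top(u-d)+\frac\mu2|y|^2\Big)dt\le\frac{S(0)}{\eta(0)}+\int_0^T\frac{\dot S}{\eta}\,dt .\tag{8}
$$

**Proof:** Define

$$
Y(t)=\log\int\exp\Big(-\int_0^t\eta\,y^\top(d_\theta-d)\,ds\Big)d\pi+\frac\mu2\int_0^t\eta|y|^2ds+S(t).
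$$

Since $y^\top(d_\theta-d)\le\frac\mu2|y|^2+\frac1{2\mu}|d_\theta-d|^2$, condition (7) gives $Y\ge0$. Differentiation gives

$$
\dot Y=-\eta\Big(y^\top(u-d)+\frac\mu2|y|^2\Big)+\dot S .
$$

Because $Y\ge0$ and $\eta$ is nondecreasing, $\frac d{dt}(Y/\eta)\le\dot Y/\eta$ almost everywhere. Integrating, and using $Y(0)=S(0)$ and $Y(T)\ge0$, yields (8). $\blacksquare$

We now choose the candidates for system (1). Let $E_0$ be $2$ plus the maximum of $H$ over $|x|\le\lceil|x(0)|\rceil$ and $(L,\omega)\in\Theta$. Let $M$ bound $|\omega|$ on $\{H\le E_0\}$ for every $L$ occurring in $\Theta$. Let $\chi:\mathbb R^{n'}\to[0,1]$ be smooth, equal to $1$ on the ball of radius $M+1$, and zero outside the ball of radius $M+2$. For $\theta=(L_\theta,\omega^0_\theta)\in\Theta$, set

$$
\dot\omega_\theta=\chi(\omega_\theta)\big(F_2(x)L_\theta\omega_\theta-J(x)^\top\nabla H_1(x)\big),\quad
\omega_\theta(0)=\omega_\theta^0,\quad d_\theta=G_\omega^\top L_\theta\omega_\theta .\tag{9}
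$$

Take $\pi$ to be normalized Lebesgue measure on $\Theta$, $\mu=1$, and

$$
\eta(t)=\eta_0\Big(\frac1{1+t}+\int_{t-1}^t\frac{ds}{k(s)}\Big)^{-1},\tag{10}
$$

where $k(s)=k(0)$ for $s<0$.

**Theorem 1.** Suppose that Assumption 1 and (4) hold, and let $\varepsilon\in(0,1]$. There is a choice of $\eta_0$, depending only on the known data, $k$, $\varepsilon$ and $\lceil|x(0)|\rceil$, for which the controller (5), (9), (10) has gain of order $k$ and the following holds. For every $F_1$, every $\theta^*\in\Theta$ and every $x(0)$, the solution exists for all time, $x,\omega,u$ are bounded, and

$$
H(T)+\int_0^T\Big(|\nabla H_1|_{R_1}^2+\frac12|y|^2\Big)dt\le H(0)+\varepsilon\qquad(T\ge0).\tag{11}
$$

If $F_1$ is time-invariant, then $y\to0$ and $R_1\nabla H_1\to0$. If, in addition, $R_1+GG^\top\succ0$ everywhere and $x^*$ is the only critical point of $H_1$, then $x\to x^*$. $\square$

**Proof:** The function $\eta$ is nondecreasing and locally Lipschitz. It satisfies $\eta_0/2\le\eta(t)\le\eta_0\min\{k(t),1+t\}$. By (4),

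$$
I:=\int_0^\infty\frac{\eta_0\,dt}{(1+t)\eta(t)}\le1+\int_0^\infty\frac{dt}{(1+t)k(t-1)}<\infty ,
$$

and $I$ does not depend on $\eta_0$.

The closed loop is a locally Lipschitz differential equation on $\mathbb R^{n+n'}\times C(\Theta,\mathbb R^{n'+1})$. Since $|\omega_\theta|\le M+2$, its solution continues as long as $(x,\omega)$ stays bounded.

Consider an interval $[0,T]$ on which $H\le E_0$. The constants $c_1,c_2,c_3$ below are independent of $T$, $F_1$, $\theta^*$ and $\eta_0$. Let $\tilde\omega=\omega_\theta-\omega$. While $|\tilde\omega|\le1$, we have $\chi(\omega_\theta)=1$ and

$$
\dot{\tilde\omega}=F_2L_\theta\tilde\omega+F_2(L_\theta-L)\omega .
$$

As $R_2\succeq0$, it follows that $\frac d{dt}|\tilde\omega|_{L_\theta}^2\le c_1|\tilde\omega|\,|\theta-\theta^*|$. Hence, for a suitable $c_2$,

$$
|\tilde\omega|+|d_\theta-d|\le c_2(1+t)|\theta-\theta^*|\quad\text{on }[0,t],
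$$

provided the right-hand side is less than $1$.

Let $\eta_0\ge1$, $c_3=1+c_2\operatorname{diam}\Theta$ and $\varrho=1/(c_3\eta_0(1+t)^2)$. By convexity, the set $\theta^*+\varrho(\Theta-\theta^*)$ lies in $\Theta$. Its measure is $\varrho^D$, where $D=n'(n'+3)/2$. For $\theta$ in this set, $|d_\theta-d|\le1/(\eta_0(1+t))$ on $[0,t]$, so $\frac12\int_0^t\eta|d_\theta-d|^2ds\le1$. Therefore (7) holds with

$$
S(t)=1+D\log(c_3\eta_0)+2D\log(1+t).
$$

The right-hand side of (8) is then at most

$$
\frac{2+2D\log(c_3\eta_0)+2DI}{\eta_0}.
$$

Fix $\eta_0$ so large that this is at most $\varepsilon$. By (2), inequality (11) holds on $[0,T]$. In particular $H\le E_0-1$ there, so $H$ never reaches $E_0$. Thus the solution is global, (11) holds for all $T$, and $x,\omega,u$ are bounded.

If $F_1$ is time-invariant, $\dot x$ is bounded. Barbalat's lemma then gives $|\nabla H_1|^2_{R_1}+|y|^2\to0$, which implies the convergence claims.

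It remains to check the gain. Let $x,x'$ be as in Definition 1, and let $\delta=\sup_{[j,j+1]}|x-x'|$. They share their initial value, so they use the same $(M,\eta_0)$, and only finitely many such pairs occur for a given $R$. The right-hand side of (9) is Lipschitz in $(x,\omega_\theta)$ for $|x|\le R$, uniformly in $\theta$. By Gronwall's inequality, on $[j,j+1]$,

$$
|d_\theta-d_\theta'|\le C\delta,\qquad |z_\theta-z_\theta'|\le C\eta(j+1)\delta,
$$

with $C$ independent of $j$ and $\theta$. Now (6) gives (3). $\blacksquare$

**Remark 1.** For constant $\eta$, the weighting system in (5) is a lossless PH system with state $z/\eta$, input map $d_\theta$ and Hamiltonian $\eta^{-1}\log\int e^{z_\theta}d\pi$. In general, $H+Y/\eta$ serves as the closed-loop energy. The injected damping is fixed, and only the adaptation gain grows.

Convergence needs more than stability of the unforced plant, even when $L$ is known. For example, $\dot q=p$, $\dot p=-q-p+\hat\omega-d$, $\dot{\hat\omega}=-p$, with constant $d$, has equilibria with $q\neq0$.

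### C. Unknown storage matrix: necessary gain

Take $n=3$, $H_1=|x|^2/2$ and $G=e_1$. Let $n'=2$, let $F_2$ be rotation by $\pi/2$, and let $L=\lambda I$. The frequency $\lambda$ is unknown in a compact interval $\Lambda\subset(0,\infty)$ of positive length. For vectors $b,c\in\mathbb R^2$, put $J=e_1b^\top$ and $G_\omega=b+c$. In terms of $w=L\omega$, system (1) becomes

$$
\dot x=F_1x+e_1(u-c^\top w),\qquad \dot w=\lambda F_2w-\lambda b\,y,\qquad y=x_1 .\tag{12}
$$

The initial value $w(0)=w_0\ne0$ is known.

If $c=-\kappa b$ with $\kappa\ge0$, then $H_1+\kappa|w|^2/(2\lambda)$ is nonincreasing for $u=0$, so no controller is needed to bound $x$. We call every other coupling *non-passive*. This includes the uncoupled case $b=0$, $c\ne0$.

**Theorem 2.** Consider (12) with a non-passive coupling, and suppose that (4) fails. Take any controller with gain of order $k$ that maps smooth signals to locally Lipschitz signals. Then there are $\lambda\in\Lambda$ and a time-invariant, locally Lipschitz $F_1(x)$, with $R_1(x)\succ0$ for all $x$, such that the closed loop has a solution with $|x(t)|\to\infty$. If the controller preserves smoothness, $F_1$ can be chosen smooth. $\square$

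The unforced plant in Theorem 2 is globally asymptotically stable, because $R_1\succ0$.

**Proof:** We first construct a measurement that extracts unbounded energy, and then a plant that produces it.

*Step 1: the unknown frequency leaves the phase free.* Since the coupling is non-passive, there is a unit vector $\zeta$ with $c^\top\zeta<0$, and with $b^\top\zeta<0$ unless $b=0$. Choose $\alpha,a\in(0,1)$ so that every $w\neq0$ within angle $2\alpha$ of $\zeta$ satisfies

$$
b^\top w\le0,\qquad c^\top w\le-4a|w|/|w_0| .
$$

Let $\bar\lambda=\max\Lambda$ and $h=\alpha/(\bar\lambda+2)$. Choose $\epsilon_0\in(0,1]$ with $\epsilon_0|b|(1+\bar\lambda)\le|w_0|/8$. Fix an integer $K\ge20\max\{1/\alpha,1/|\Lambda|\}$, and let $t_j=K^j$ for $j\geq1$.

The signal $y$ will satisfy $|y|\le\epsilon_0$ and vanish outside the windows $[t_j,t_j+h]$. We construct it together with closed intervals $\Lambda=\Lambda_0\supset\Lambda_1\supset\cdots$ such that

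$$
|\Lambda_{j-1}|\ge20/t_j,\qquad |w_\lambda(t_j)|\ge|w_0|\quad(\lambda\in\Lambda_{j-1}).\tag{13}
$$

This holds for $j=1$. Assume it for some $j$. Identifying $\mathbb R^2$ with $\mathbb C$, we have

$$
w_\lambda(t)=e^{\mathrm i\lambda t}A_\lambda(t),\qquad A_\lambda(t)=w_0-\lambda b\int_0^te^{-\mathrm i\lambda s}y(s)\,ds .
$$

Moreover,

$$
|\partial_\lambda A_\lambda(t_j)|\le\epsilon_0|b|(1+\bar\lambda)\sum_{i<j}2t_i\le|w_0|t_j/4 .
$$

Thus $\partial_\lambda\arg w_\lambda(t_j)\in[t_j/2,3t_j/2]$ on $\Lambda_{j-1}$, and the argument sweeps an angle of at least $10>2\pi+2\alpha$. For either sign $\sigma$, there is therefore a closed subinterval $\Lambda_j$ of length at least $\alpha/t_j\ge20/t_{j+1}$ on which $\sigma w_\lambda(t_j)$ is within angle $\alpha$ of $\zeta$.

Let $\lambda\in\Lambda_j$, and suppose that $\sigma y\ge0$ on the $j$th window. There $|\dot A_\lambda|\le|w_0|/8$, so the angular speed of $w_\lambda$ is at most $\bar\lambda+1$. Hence $\sigma w_\lambda$ stays within angle $2\alpha$ of $\zeta$, and

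$$
\tfrac d{dt}|w_\lambda|^2=-2\lambda y\,b^\top w_\lambda\ge0 .
$$

Since $|w_\lambda|$ is constant between windows, (13) holds for $j+1$. In addition,

$$
\sigma c^\top w_\lambda\le-4a\quad\text{on }[t_j,t_j+h].\tag{14}
$$

*Step 2: each window yields energy of order $1/k$.* We present the controller with the measurement

$$
x(t)=\Big(y,\ \sqrt{2E-y^2},\ e^{-t}\Big),\qquad E(t)=1+a\int_0^t|y|\,ds .
$$

Given $y$ up to time $t_j$, let $x^0$ be the continuation with $y=0$, and let $u^0$ be the response to it. Choose $\sigma$ so that $\sigma u^0\ge0$ on at least half of the window. This sign determines $\Lambda_j$.

Choose a smooth $\psi_j$ with values in $[0,1]$ and $\int\psi_j\ge h/4$, compactly supported in the open set $\{t\in(t_j,t_j+h):\sigma u^0(t)>-a\}$. On the window, set $y=\sigma\epsilon_j\psi_j$, where

$$
\epsilon_j=\min\Big\{\epsilon_0,\ \frac a{2C_{\rho_j}k(t_j+1)}\Big\},\qquad \rho_j=\sqrt{2E(t_j)+2}.
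$$

On $[0,t_j+1]$, both $x$ and $x^0$ are bounded by $\rho_j$. Their second coordinates are at least $1$, and the squares of these coordinates differ by at most $2\epsilon_j$. Hence $|x-x^0|\le2\epsilon_j$, and (3) gives $|u-u^0|\le a$ on the window. By (14), $\sigma(u-c^\top w_\lambda)\ge2a$ on the support of $\psi_j$.

Choose $\lambda\in\bigcap_j\Lambda_j$. Then

$$
y(u-c^\top w)\ge2a|y|=2\dot E\qquad\text{for all }t .\tag{15}
$$

The $j$th window increases $E$ by at least $ah\epsilon_j/4$. If $E$ were bounded, $\epsilon_j$ would be bounded below by a positive multiple of $1/k(t_j+1)$. But

$$
\int_{t_j+1}^{t_{j+1}+1}\frac{dt}{tk(t)}\le\frac{\log K}{k(t_j+1)},
$$

so $\sum_j1/k(t_j+1)=\infty$, a contradiction. Therefore $E\to\infty$ and $|x|\to\infty$.

*Step 3: realization by a plant.* The signal $x$ is smooth. Let $f=\dot x-e_1(u-c^\top w)$. By (15),

$$
x^\top f=\dot E-e^{-2t}-y(u-c^\top w)<0 .
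$$

Consequently the matrix

$$
\Phi(t)=\frac{fx^\top-xf^\top+(x^\top f)I}{|x|^2}
$$

has negative definite symmetric part and satisfies $\Phi x=f$. It is as regular as $u$. Extend it to $t<0$, keeping its regularity and the negative definiteness.

The curve $x([0,\infty))$ is closed in $\mathbb R^3$, because $|x|\to\infty$. It lies in the open set $\{x_3>0\}$. Choose a smooth $\varphi:\mathbb R^3\to[0,1]$ that equals $1$ on the curve and has support in this open set. Define

$$
F_1(x)=\varphi(x)\Phi(-\log x_3)-(1-\varphi(x))I ,
$$

where the first term is zero for $x_3\le0$. Then $F_1$ has the required regularity, $R_1\succ0$ everywhere, and $(x,w)$ solves (12) in closed loop. $\blacksquare$

Adaptive laws often have no gain bound known in advance. If time-varying plants are admitted, no such bound is needed.

**Corollary 1.** Consider (12) with a non-passive coupling. Let $\dot x_c=f_c(x_c,x)$, $u=g_c(x_c,x)$, with given $x_c(0)$, be finite-dimensional, locally Lipschitz and forward complete for bounded continuous inputs. Then there are $\lambda\in\Lambda$ and a continuous $F_1(t)$ with $R_1(t)\succ0$ for which the closed loop has a solution with $(x,x_c)$ unbounded. $\square$

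**Proof:** Repeat Steps 1 and 2, but let $\epsilon_j$ be the largest of $\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots$ for which $|u-u^0|\le a$ on the window. It exists by continuous dependence on the input. Take $F_1(t)=\Phi(t)$.

Suppose that $(x,x_c)$ is bounded. On the $j$th window, the measurements with amplitudes $0$ and $2\epsilon_j$ are within $6\epsilon_j$ of the actual one. Apply Gronwall's inequality in a compact neighborhood of the trajectory. It gives $\epsilon_*>0$ and $C$, independent of $j$, such that the responses to these two measurements differ by at most $C\epsilon_j$ whenever $\epsilon_j\le\epsilon_*$.

Maximality now forces $\epsilon_j\ge\min\{\epsilon_0,\epsilon_*,a/C\}$. Hence $E\to\infty$, a contradiction. $\blacksquare$

In particular, no such controller has a closed-loop energy that is proper in $(x,x_c)$ and nonincreasing for all $F_1(t)$. The direct analogue of the known-storage result does not exist.

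### D. Controllers with finite memory

The controller of Theorem 1 carries a continuum of candidates. We now show that, for feedback from the passive output alone, a large memory is unavoidable.

Take $b=0$, $w_0=(1,0)^\top$ and $c=(0,1)^\top$ in (12), so that $d=\sin\lambda t$. A *port controller* measures only $y$. Its gain is defined by (3), with $y$ in place of $x$.

**Definition 2.** A port controller is *passive on $\Lambda$* if, for every $\lambda\in\Lambda$,

$$
\beta(\lambda):=\sup_{y,\,T}\int_0^Ty\,(u-\sin\lambda t)\,dt<\infty ,
$$

where $y$ ranges over continuous signals. It has *memory $B$* if at each integer time $j$ it is in one of at most $2^{B(j)}$ states. Its output on $[j,j+1)$ and its next state must be determined by $j$, the present state, and the input on $[j,j+1]$. $\square$

Passivity gives $H_1(x(T))\le H_1(x(0))+\beta(\lambda)$ for every PH plant connected to this port. No uniformity in $\lambda$ is required. The memory model allows a free clock and unlimited computation within each unit interval.

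**Theorem 3.**

a) A port controller that is passive on $\Lambda$ and has gain of order $k$ exists if and only if (4) holds.

b) If such a controller has memory $B$, then

$$
\int_1^\infty\frac{dt}{B(t)\,k(t)}<\infty .\tag{16}
$$

c) Let $p>0$ and $q\ge0$. A port controller that is passive on $\Lambda$, with gain of order $(1+t)^p$ and memory $O((1+t)^q)$, exists if and only if $p+q>1$. $\square$

Part b) rests on inputs that the controller cannot tell apart afterwards. Let $\Delta$ be an odd positive integer, and let $\Lambda'\subset\Lambda$ be an interval of length $4\pi/\Delta$. Write $\langle\cdot\rangle$ for the average over $\lambda\in\Lambda'$. Fix an even continuous $\psi\ge0$, supported in $(-\frac12,\frac12)$, with $\int\psi=1$. Take its support so narrow that

$$
r(\lambda):=\int\psi(s)\cos\lambda s\,ds\in[\tfrac23,1]\quad\text{on }\Lambda .
$$

A *block of size $N$* is an interval $[\Delta i_0,\Delta(i_0+N)]$, with $i_0\ge0$ an integer.

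**Lemma 2.** Consider a port controller with gain of order $k$ and memory $B$. There is $c_0>0$ with the following property. Let a block of size $N\ge300B(T)$ lie in $[0,T]$. Let the input before the block be bounded by $1$ and end at zero. Then there are two continuations on the block, bounded by $1$ and vanishing at its endpoints, that lead to the same memory state and satisfy

$$
\big\langle\max\{W_1,W_2\}/r\big\rangle\ge c_0/k(T).
$$

Here $W_1(\lambda)$ and $W_2(\lambda)$ are the corresponding integrals of $y(u-\sin\lambda t)$ over the block. $\square$

The lemma is proved in the Appendix.

**Proof of Theorem 3:** *Part a).* Suppose that (4) holds. Use (5) and (10) with $\mu=\eta_0=1$, $d_\theta=\sin\theta t$, and $\pi$ uniform on $\Lambda$. Since $|d_\theta-d|\le t|\theta-\lambda|$, the argument of Theorem 1 gives (7) with $S(t)=C+2\log(1+t)$, for every $y$. Then (8) gives passivity, and (6) gives the gain.

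If (4) fails, Steps 1 and 2 of Theorem 2 apply, since they do not use its extra regularity hypothesis. By (15), $\beta(\lambda)=\infty$ for some $\lambda$.

*Part b).* The function $\beta$ is finite, and it is lower semicontinuous as a supremum of continuous functions. By Baire's theorem, $\beta\le\bar\beta$ on some subinterval of $\Lambda$. Choose $\Delta$ so large that $\Lambda'$ fits inside it.

In each interval $[2^l,2^{l+1}]$, place as many nonoverlapping blocks of size $N_l=\lceil300B(2^{l+1})\rceil$ as possible. Their number is $m_l\ge2^l/(\Delta N_l)-2$. Set $y=0$ between blocks, and apply Lemma 2 to the blocks in order, with $T=2^{l+1}$.

Both continuations of a block lead to the same state. Hence the choice made in one block has no effect on the controller's response in later blocks. For each $\lambda\in\Lambda'$, we may therefore choose the continuation with the larger integral in every block. Over any finite initial collection of blocks,

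$$
\sum_{\text{blocks}}\max\{W_1(\lambda),W_2(\lambda)\}\le\bar\beta .
$$

Dividing by $r$ and averaging gives $c_0\sum_lm_l/k(2^{l+1})\le\frac32\bar\beta$. By part a), $\sum_l1/k(2^{l+1})<\infty$. Consequently

$$
\sum_l\frac{2^l}{B(2^{l+1})k(2^{l+1})}<\infty ,
$$

which implies (16) by monotonicity.

*Part c).* Necessity follows from (16). If $p>1$, take $u=-(1+\lfloor t\rfloor)^py$. It has no memory, and $y(u-d)\le\frac14(1+\lfloor t\rfloor)^{-p}$ is integrable.

Now let $p\le1$ and $p+q>1$. Choose $\nu$ with $1-p<\nu<\min\{q,1\}$. Use $u=-y$ on $[0,1)$. Divide $[2^l,2^{l+1})$ into epochs of length $T_l=2^{\lfloor\nu l\rfloor}$. On an epoch starting at $t_0$, restart (5) with

$$
\eta=\mu=2^{pl},\qquad d_\theta=\sin(\lambda'(t-t_0)+\phi),
$$

where $\theta=(\lambda',\phi)$ is uniform on $\Lambda\times[0,2\pi]$. Drive $z_\theta$ by the saturation $\bar y$ of $y$ to $[-1,1]$, and keep $u=\hat d-\mu y$. Since $|\hat d-d|\le2$, $\mu\ge1$ and $y^2-\bar y^2\ge2|y-\bar y|$,

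$$
y(u-d)\le\bar y(\hat d-\mu\bar y-d).
$$

The candidates within $1/T_l$ of $d$ throughout the epoch have measure at least a constant times $T_l^{-3}$. So (7) holds with a constant $S=O(1+l)$. By Lemma 1, each epoch, or initial part of one, contributes $O((1+l)2^{-pl})$. The total is bounded by a multiple of

$$
\sum_l(1+l)\,2^{(1-\nu-p)l}<\infty .
$$

It remains to make the memory finite. A completed unit interval $[j,j+1]$ enters $z_\theta$ only through the function

$$
\lambda'\mapsto\int_0^1\bar y(j+s)e^{\mathrm i\lambda's}ds .
$$

Expand the exponential in its Taylor series. Storing $O(1+l)$ moments of $\bar y(j+\cdot)$, each to $O(1+l)$ bits, determines this function on $\Lambda$ to within $2^{-5l}$. Use these stored values for the completed intervals of the present epoch, and the exact signal for the current interval.

The memory is $O(T_l(1+l)^2)=O((1+t)^q)$. The error in $z_\theta$ is at most $\eta T_l2^{-5l}\le2^{-3l}$. By (6), the additional contribution on $[2^l,2^{l+1})$ is at most $2\cdot2^{-2l}$, which is summable. Finally, (6) gives (3) with the factor $2\eta+\mu\le3(1+j)^p$. $\blacksquare$

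**Discussion:** Consider an adaptive port controller with finitely many real states. Suppose that these are bounded by a power of $t$ and rounded at integer times to an inverse power of $t$. Then $B(t)=O(\log t)$, and (16) excludes gain of order $t^p$ for every $p\le1$. Pure damping already works for every $p>1$. At the other extreme, a passive port controller with polylogarithmic gain cannot have memory $O(t^q)$ for any $q<1$.

**Remark 2.** Theorem 2 of [9] requires matched coupling and $n'\le m$. Theorem 3 of [9] imposes algebraic conditions on the evolving regressor. Both use $F_1$, as does the design of [10]. Theorem 1 needs none of this. In exchange, it uses a compact uncertainty set, an infinite-dimensional state and a slowly growing gain, and it does not cover the indefinite $R_2$ of [9, Theorem 1]. Theorem 2 shows that the growth of the gain cannot be reduced while the guarantee remains independent of $F_1$.

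The lower bounds are worst-case statements about deterministic controllers. The plant constructed in Theorem 2 has very weak damping far from the origin. The theorem does not exclude bounded gain when the drift is known or the damping is uniformly strong. Nor does it exclude a gain that is finite for each time-invariant plant but violates (3). Theorem 3 concerns measurement of $y$ alone, and it does not determine the logarithmic factors on the boundary $p+q=1$. $\square$

## Appendix: Proof of Lemma 2

Put

$$
\gamma=10^{-6},\qquad \kappa=C_1\|\psi\|_\infty k(T),\qquad \delta=\frac{\gamma}{\kappa\sqrt N},
$$

where $C_1$ is the constant in (3) for $R=1$. Then $\delta\|\psi\|_\infty\le1$.

For $i=i_0,\dots,i_0+N-1$, let $s_i=(2i+1)\Delta/2$. These points are midpoints of distinct unit intervals with integer endpoints. Let $g_i(\lambda)=\sin\lambda s_i$. As $\lambda$ runs over $\Lambda'$, the angle $\lambda\Delta/2$ runs over a full period. Hence the $g_i$ are orthogonal, with $\langle g_i\rangle=0$ and $\langle g_i^2\rangle=\frac12$. Also,

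$$
\int\psi(t-s_i)\sin\lambda t\,dt=r(\lambda)g_i(\lambda).
$$

*A family of inputs.* For $\xi\in\{\pm1\}^N$, define an input on the block recursively. Let $u^0$ be the response on the unit interval containing $s_i$ when $y=0$ there, and put $v_i=\int\psi(t-s_i)u^0(t)\,dt$.

- If $|v_i|\le2$, set $\sigma_i=\xi_i$ and $\tilde v_i=v_i$.
- Otherwise, set $\sigma_i=\operatorname{sign}v_i$ and $\tilde v_i=0$.

Apply $y=\delta\sigma_i\psi(t-s_i)$ on that interval, and $y=0$ on the other unit intervals.

By (3), the actual response differs from $u^0$ by at most $\kappa\delta$. In both cases,

$$
\sigma_i(v_i-rg_i)\ge\xi_i(\tilde v_i-rg_i).
$$

Indeed, in the second case the left-hand side is at least $1$ and the right-hand side is at most $1$. Summing over $i$, the integral of $y(u-\sin\lambda t)$ over the block satisfies

$$
W_\xi\ge\delta\big(X_\xi-rP_\xi-\gamma\sqrt N\big),\qquad X_\xi=\sum_i\xi_i\tilde v_i,\quad P_\xi=\sum_i\xi_ig_i .\tag{17}
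$$

*Two distant inputs with the same final state.* Let $\xi$ be uniformly distributed. The number $\tilde v_i$ depends only on earlier signs, and $|\tilde v_i|\le2$. Thus $\mathbb EX_\xi=0$ and $\mathbb EX_\xi^2\le4N$. By Cantelli's inequality, $X_\xi>-\gamma\sqrt N$ with probability at least $\gamma^2/5$.

Khintchine's inequality gives

$$
\mathbb E\langle P_\xi^4\rangle^2\le\mathbb E\langle P_\xi^8\rangle\le105N^4 .
$$

By Markov's inequality, $\langle P_\xi^4\rangle^2\le1050N^4/\gamma^2$ except with probability at most $\gamma^2/10$. Hence, with probability at least $\gamma^2/10$,

$$
X_\xi>-\gamma\sqrt N\qquad\text{and}\qquad\langle P_\xi^4\rangle^{1/2}\le6N/\sqrt\gamma .\tag{18}
$$

Group the vectors satisfying (18) by the memory state at the end of the block. Some group has probability at least $2^{-B(T)}\gamma^2/10$. This exceeds $e^{-N/8}$, because $N\ge300B(T)$ and $B(T)\ge1$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has probability at most $e^{-N/8}$. The group therefore contains two vectors $\xi,\xi'$ that differ in at least $N/4$ places.

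*The extracted energy.* Let $Q=P_\xi-P_{\xi'}$. Orthogonality gives $\langle Q^2\rangle\ge N/2$, and (18) gives $\langle Q^4\rangle^{1/2}\le24N/\sqrt\gamma$. By Hölder's inequality,

$$
\langle|Q|\rangle\ge\frac{\langle Q^2\rangle^{3/2}}{\langle Q^4\rangle^{1/2}}\ge\frac{\sqrt{\gamma N}}{68}\ge8\gamma\sqrt N .
$$

Since $P_\xi$ and $P_{\xi'}$ have zero average,

$$
\langle\max\{-P_\xi,-P_{\xi'}\}\rangle=\tfrac12\langle|Q|\rangle\ge4\gamma\sqrt N .
$$

By (17), (18) and $r\ge\frac23$, we have $W_\xi/r\ge\delta(-3\gamma\sqrt N-P_\xi)$, and likewise for $\xi'$. Therefore

$$
\big\langle\max\{W_\xi,W_{\xi'}\}/r\big\rangle\ge\delta\gamma\sqrt N=\frac{\gamma^2}{\kappa}.
$$

This proves the lemma with $c_0=\gamma^2/(C_1\|\psi\|_\infty)$. $\blacksquare$
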